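# Logistic Autoregressive Bayesian Networks Require Inner Product Spaces of Dimension $2^{n-o(n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Any class of classifiers on a finite domain $X$ can be represented by inner products in dimension $|X|$, by giving each point its own coordinate. We show that this trivial representation is nearly optimal for the logistic autoregressive Bayesian network with $n$ binary nodes. For every nonempty $X\subseteq\{0,1\}^n$, an inner product space that exactly represents all decisions of the network on $X$ has dimension at least $|X|\cdot2^{-O(n^{3/4}\log^{1/4}n)}$. In particular, the Euclidean dimension of the network is $2^{n-o(n)}$. This answers a question of Nakamura, Schmitt, Schmitt, and Simon with the optimal exponent. The result is derived from a bound for threshold networks with one hidden layer: for fixed $\varepsilon>0$ and large $n$, networks with $n$ Boolean inputs and $O(\sqrt n)$ hidden units already require dimension $2^{(1-\varepsilon)n}$. These bounds are out of reach of Forster's spectral inequality, which never gives more than $\sqrt{|X|}$. We prove them by constructing a certificate of non-representability in independent rounds, each of which corrects the error left by the previous one.

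**Keywords:** Bayesian network, Euclidean dimension, sign rank, threshold network, linear arrangement

## 1 Introduction

Two probability distributions define a classifier, which labels a point according to the distribution under which it is more likely. If the distributions come from an exponential family, this classifier is linear in the sufficient statistics. It can therefore be handled by linear methods in a space whose dimension is about the number of these statistics. It is natural to ask whether other probabilistic models with few parameters admit small feature spaces as well.

Nakamura et al. (2005) studied this question for Bayesian networks with binary nodes. They defined the Euclidean dimension $\mathrm{Edim}(\mathcal N)$ of a network $\mathcal N$ as the least dimension in which all of its classifiers become linear. The same quantity is also known as sign rank or dimension complexity. For networks given by conditional probability tables, they showed that it equals the number of parameters up to a factor of 2. Such networks were investigated further by Yang and Wu (2009) and Varando et al. (2015).

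The logistic autoregressive network $\mathcal N_\sigma$ replaces each table by a logistic regression on the preceding nodes. On $n$ nodes it has only $n(n-1)/2$ parameters. Nakamura et al. proved $\mathrm{Edim}(\mathcal N_\sigma)\ge n(n-1)/2$. For a modified network with $n+2$ nodes and a second sigmoidal layer they obtained the bound $2^{n/4}$, and they asked for an exponential bound for $\mathcal N_\sigma$ itself.

In this article we determine the exponent. We prove that

$$2^{\,n-O(n^{3/4}\log^{1/4}n)}\;\le\;\mathrm{Edim}(\mathcal N_\sigma)\;\le\;2^n .$$

Thus the logistic constraint, which reduces the number of parameters from $2^n-1$ to $n(n-1)/2$, reduces the dimension by at most a subexponential factor. Nor does it help to know in advance which inputs can occur. On *every* subset $X$ of the cube, the dimension is within the same subexponential factor of $|X|$. The exponent also remains $n-o(n)$ when only the last $k$ nodes have parents, provided that $k/\sqrt n\to\infty$. All our bounds concern exact representation.

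The results follow from a theorem on threshold networks with one hidden layer, which we embed into $\mathcal N_\sigma$. Several lower bounds for such networks are known. With $n$ hidden units they compute all parities of $n$ bits, so the inequality of Forster (2002) gives dimension at least $2^{n/2}$. Combined with our embedding, this already yields an exponential bound for $\mathcal N_\sigma$, with exponent about $n/4$. Chattopadhyay and Mande (2017) exhibited a single depth-two threshold circuit of linear size whose communication matrix has sign rank $2^{\Omega(n^{1/4})}$. Recently, Bun and Juvekar (2026) proved the bound $2^{\Omega(\sqrt n)}$ for intersections of two halfspaces on the cube.

These arguments bound the dimension from below by the reciprocal of an average margin. Every class over $X$ has an arrangement with margin $|X|^{-1/2}$, so such bounds cannot exceed $\sqrt{|X|}$. Counting arguments do produce classes of small VC dimension and nearly maximal Euclidean dimension (Alon et al., 2016), but these classes are chosen at random rather than prescribed.

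Our proof builds on several earlier ideas. From Forster (2002) we take the normalization of an arrangement, but not the spectral inequality. Halfspaces with random weights, analyzed through the residues of the weighted sum, were used by Sherstov (2013), and dual certificates for sign rank by Razborov and Sherstov (2010). The inability of polynomials to sign-represent a quadrant is central to Sherstov (2013) and Bun and Juvekar (2026). Building a certificate by successive corrections with fresh randomness is in the spirit of the golfing scheme of Gross (2011) for matrix recovery. What we add is a way to run such a scheme inside one small network, so that the corrections have the signs of the computed function and early rounds leave room for later ones.

Section 2 contains the definitions and two facts about linear arrangements. Section 3 constructs the functions used in a single round. The bound for threshold networks is proved in Section 4 and transferred to Bayesian networks in Section 5. Section 6 lists open problems.

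## 2 Preliminaries

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[E]\in\{0,1\}$ for the indicator of a statement $E$. Vectors in $\mathbb R^X$ are regarded as functions on $X$, and $uv$ is their pointwise product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix. We put $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, and we let $\mathrm{sign}(0)=1$.

### 2.1 Networks and Their Concept Classes

A *concept class* over a finite set $X$ is a set $\mathcal C$ of functions $X\to\{-1,1\}$. For $X'\subseteq X$, the class of restrictions to $X'$ is denoted by $\mathcal C|_{X'}$.

**Definition 1.** *Let $\sigma(y)=1/(1+e^{-y})$. The distributions of the* logistic autoregressive Bayesian network *$\mathcal N_\sigma$ with $n$ nodes are*

$$P(x)=\prod_{i=1}^n\sigma\Big((2x_i-1)\sum_{j<i}w_{i,j}x_j\Big),\qquad x\in\{0,1\}^n,$$

*with arbitrary real weights $w_{i,j}$. The class $\mathcal C_{\mathcal N_\sigma}$ consists of the functions $\mathrm{sign}(\ln(P(x)/Q(x)))$, where $P$ and $Q$ are two such distributions.*

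Since $1-\sigma(y)=\sigma(-y)$, this agrees with the definition of Nakamura et al. (2005). The nodes have no bias terms.

**Definition 2.** *The class $\mathcal T_{n,k}$ of* threshold networks with $k$ hidden units *consists of the functions*

$$x\mapsto\mathrm{sign}\Big(c_0+\sum_{i=1}^kc_i\,[w_i^\top x\ge\theta_i]\Big),\qquad x\in\{0,1\}^n,$$

*where $w_i\in\mathbb R^n$ and $c_i,\theta_i\in\mathbb R$.*

### 2.2 Linear Arrangements and Projections

**Definition 3.** *A* linear arrangement *of dimension $d$ for a class $\mathcal C$ over $X$ consists of vectors $u_f,v_x\in\mathbb R^d$ with $f(x)=\mathrm{sign}(u_f^\top v_x)$ for all $f\in\mathcal C$ and $x\in X$. The least $d\ge1$ for which one exists is $\mathrm{Edim}(\mathcal C)$.*

We abbreviate $\mathrm{Edim}(\mathcal C_{\mathcal N_\sigma})$ to $\mathrm{Edim}(\mathcal N_\sigma)$. Taking the $v_x$ to be the standard basis shows that $\mathrm{Edim}(\mathcal C)\le|X|$.

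We use the following theorem of Forster (2002). If $(v_x)_{x\in X}$ is a finite family of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are linearly independent, then there is an invertible matrix $A$ such that the unit vectors $\tilde v_x=Av_x/\|Av_x\|$ satisfy $\sum_x\tilde v_x\tilde v_x^\top=(|X|/d)I$.

**Lemma 1.** *Let $\mathcal C$ be a class over $X$, and suppose that $d=\mathrm{Edim}(\mathcal C)+1\le|X|$. Then there is a $d$-dimensional subspace $V\subseteq\mathbb R^X$ with the following properties.*

1. *For every $f\in\mathcal C$ there is a $u\in V$ with $f(x)u(x)>0$ for all $x\in X$.*
2. *All diagonal entries of the orthogonal projection $\Pi$ onto $V$ equal $\lambda=d/|X|$.*

*Proof.* In an optimal arrangement, append the coordinate 1 to every $v_x$ and a small positive coordinate to every $u_f$. Then $f(x)u_f^\top v_x>0$ for all $f$ and $x$. These finitely many strict inequalities survive a small perturbation that puts the $v_x$ in general position. Apply Forster's theorem, and let $W$ be the matrix with rows $\sqrt\lambda\,\tilde v_x^\top$. Its columns are orthonormal. Their span $V$ has the projection $\Pi=WW^\top$, whose diagonal entries are $\lambda$. The vector $u=WA^{-\top}u_f$ has the required signs. □

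The small diagonal of $\Pi$ enters only through the next estimate.

**Lemma 2.** *Let $\Pi$ and $\lambda$ be as in Lemma 1. For every fixed $v\in\mathbb R^X$ and every bounded random vector $\xi\in\mathbb R^X$,*

$$\mathbb E\,\|\Pi(v\xi)\|^2\le\lambda\,\|\mathbb E\,\xi\xi^\top\|\,\|v\|^2 .$$

*Proof.* The matrix $B=\mathrm{diag}(v)\,\Pi\,\mathrm{diag}(v)$ is positive semidefinite and has trace $\lambda\|v\|^2$. The left-hand side equals $\mathrm{tr}(B\,\mathbb E\xi\xi^\top)$, which is at most $\mathrm{tr}(B)\,\|\mathbb E\xi\xi^\top\|$. □

## 3 Functions with Prescribed Signs near a Corner

In this section we construct two functions on the torus that have the same prescribed signs, although on low frequencies one looks like the constant $1$ and the other like $-1$.

Identify $(\mathbb R/\mathbb Z)^2$ with $[-\frac12,\frac12)^2$. Fix an integer $L\ge1$ and a number $0<\delta\le1/8$. Let $K=(-\delta,\delta)^2$ and

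$$F(s,t)=\begin{cases}-1&\text{if }s<0\text{ and }t<0,\\ \phantom{-}1&\text{otherwise.}\end{cases}$$

Let $\mathcal P_L$ be the space of real trigonometric polynomials with frequencies in $\{-L,\dots,L\}^2$. Put

$$D=2L,\qquad\tau_i=2^{-10(D-i)}\delta\quad(0\le i\le D),\qquad M=32\,(D+1)^2\,2^D\,\tau_0^{-2D-2}.$$

Then

$$\log M=O\big(L^2+L\log(1/\delta)\big).\tag{1}$$

The following lemma is a periodic, integrated analogue of Lemma 1.4 of Bun and Juvekar (2026). Their argument uses rational approximation. We give a direct proof by the classical device of selecting a maximal term.

**Lemma 3.** *Every $p\in\mathcal P_L$ satisfies $\int_K(Fp)_+\ge\|p\|_\infty/M$.*

*Proof.* Assume $p\ne0$. For $|j|\le L$ we have $e^{2\pi\mathrm ijs}=(\cos\pi s+\mathrm i\sin\pi s)^{L+j}(\cos\pi s-\mathrm i\sin\pi s)^{L-j}$. Hence

$$p(s,t)=\cos^D(\pi s)\cos^D(\pi t)\,q(\tan\pi s,\tan\pi t),\qquad q(y,z)=\sum_{\alpha,\beta=0}^Dc_{\alpha\beta}\,y^\alpha z^\beta,$$

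with real coefficients, and $\|p\|_\infty\le(D+1)^2\max|c_{\alpha\beta}|$.

Let $b_{\alpha\beta}=|c_{\alpha\beta}|\,\tau_0^{\alpha+\beta}\,2^{5(\alpha^2+\beta^2)}$, and choose $(i,j)$ such that $b_{ij}$ is maximal. We have

$$|c_{\alpha\beta}|\,\tau_i^\alpha\tau_j^\beta=b_{\alpha\beta}\,2^{5(i^2+j^2)-5(\alpha-i)^2-5(\beta-j)^2}.$$

Consider the four rectangles given by $\tau_i\le|y|\le2\tau_i$ and $\tau_j\le|z|\le2\tau_j$. On them,

$$|c_{\alpha\beta}y^\alpha z^\beta|\le16^{-|\alpha-i|-|\beta-j|}\,|c_{ij}y^iz^j| .$$

The factors $16^{-|\alpha-i|-|\beta-j|}$ with $(\alpha,\beta)\ne(i,j)$ sum to at most $(17/15)^2-1<1/2$. So on these rectangles $q$ has the sign of $c_{ij}y^iz^j$, and

$$|q|\ge\frac{b_{ij}}2\ge\frac{\tau_0^{2D}\,\|p\|_\infty}{2(D+1)^2}.$$

The signs of a monomial in the four quadrants have product $1$, whereas the signs of $-F$ have product $-1$. Hence on at least one rectangle $q$ has the sign that $F$ takes in that quadrant.

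Since $|y|,|z|\le2\delta\le1/4$, the corresponding rectangle in the variables $(s,t)$ lies in $K$ and has sides of length at least $\tau_0/4$. The product of the cosine factors is at least $2^{-D}$ there. Integrating over this rectangle gives the claim. □

**Lemma 4.** *There are Borel functions $\varphi^+,\varphi^-$ on the torus that vanish outside $K$, satisfy $0\le F\varphi^\pm\le M$, and are such that*

$$\xi^+=\varphi^+-1\qquad\text{and}\qquad\xi^-=\varphi^-+1$$

*are orthogonal to $\mathcal P_L$. Moreover, $\int(\xi^\pm)^2\le M^2$.*

*Proof.* Let $\Phi$ be the set of functionals $p\mapsto\int\varphi p$ on $\mathcal P_L$, where $\varphi$ vanishes outside $K$ and $0\le F\varphi\le M$. It is convex, and it is compact because the admissible $\varphi$ form a weak-$*$ compact subset of $L^\infty$. For each $p$, Lemma 3 gives

$$\max_\varphi\int\varphi p=M\int_K(Fp)_+\ge\|p\|_\infty\ge\Big|\int p\,\Big| .$$

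Thus no $p$ separates either of the functionals $p\mapsto\pm\int p$ from $\Phi$, and both belong to $\Phi$. This yields $\varphi^\pm$. Finally, $\xi^\pm$ is obtained from $\varphi^\pm$ by subtracting its mean, which does not increase the $L^2$ norm. □

## 4 Lower Bounds for Threshold Networks

We now state the main technical result. It provides one distribution on networks that is hard for all domains and all feature spaces of insufficient dimension.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds. Let $n\ge3$, $n^{2/3}\le\Delta\le n$, and*

$$k\ge c\,\frac{n^{3/2}}{\Delta}\sqrt{\log\frac{2n}\Delta}.$$

*Then there is a random concept $f\in\mathcal T_{n,k}$ such that, for every $X\subseteq\{0,1\}^n$ and every class $\mathcal C$ over $X$ with $\mathrm{Edim}(\mathcal C)+1\le2^{-c\Delta}|X|$,*

$$\Pr\big(f|_X\in\mathcal C\big)\le6\cdot2^{-n}.$$

*In particular, $\mathrm{Edim}(\mathcal T_{n,k}|_X)\ge2^{-c\Delta-1}|X|$ for every nonempty $X\subseteq\{0,1\}^n$.*

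The concept $f$ will be a decision list. Each of its items responds only when one of two random affine functions is very close to an integer. Section 4.1 introduces these functions. Section 4.2 shows that the points to which no item responds still determine every vector of $V$. The theorem is proved in Section 4.3.

### 4.1 Random Affine Functions

Let $\kappa\ge1$ be an integer. By a *random affine function* we mean

$$h(x)=a_0+\sum_{i=1}^na_ix_i$$

with independent coefficients, where $a_0$ is uniform on $[-\frac12,\frac12]$ and each other $a_i$ is a sum of $\kappa$ independent variables uniform on $[-\frac1{2L},\frac1{2L}]$. The coefficients are small, so the values of $h$ typically lie in a short interval. This will keep the number of hidden units low. The price is that $h(x)$ and $h(y)$ are nearly uncorrelated only at high frequencies.

**Lemma 5.** *Let $h,h'$ be independent random affine functions.*

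1. *For every $x\in\{0,1\}^n$ and $m>0$, $\Pr(|h(x)|>m+\frac12)\le2\exp(-2m^2L^2/(\kappa n))$.*
2. *The vector $L(a_0,\dots,a_n)\bmod1$ is uniform on $(\mathbb R/\mathbb Z)^{n+1}$.*
3. *Let $\xi$ be a bounded real Borel function on the torus that is orthogonal to $\mathcal P_L$, and let $X\subseteq\{0,1\}^n$. Then the random vector $\zeta=(\xi(h(x),h'(x)))_{x\in X}$ satisfies $\|\mathbb E\,\zeta\zeta^\top\|\le\exp(n2^{-\kappa})\int\xi^2$.*

*Proof.* Part 1 is Hoeffding's inequality for at most $\kappa n$ centered summands, each ranging over an interval of length $1/L$. Part 2 holds because $La_0$, and one summand of every other $La_i$, is uniform modulo 1.

For part 3, let $\rho_j=\mathbb E\,e^{2\pi\mathrm ija_1}$. Then $\rho_0=1$ and $\rho_j=\big(\frac{\sin(\pi j/L)}{\pi j/L}\big)^\kappa$ for $j\neq0$. Thus $\rho_j$ is real, $|\rho_j|\le1$, and $|\rho_j|\le2^{-\kappa}$ if $|j|>L$. Average first over the two constant terms, using Parseval's identity, and then over the other coefficients. This gives

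$$\mathbb E\,\zeta(x)\zeta(y)=\sum_{j,j'\in\mathbb Z}|\hat\xi(j,j')|^2\,(\rho_j\rho_{j'})^{\mathrm{dist}(x,y)},$$

where $\mathrm{dist}$ is the Hamming distance. Only pairs with $\max(|j|,|j'|)>L$ contribute, and for them $|\rho_j\rho_{j'}|\le2^{-\kappa}$.

The matrix $(\rho^{\mathrm{dist}(x,y)})_{x,y\in X}$ is a principal submatrix of the $n$th Kronecker power of $\left(\begin{smallmatrix}1&\rho\\\rho&1\end{smallmatrix}\right)$. Its norm is therefore at most $(1+|\rho|)^n\le e^{n|\rho|}$. Summing over $(j,j')$ proves the claim. □

### 4.2 The Points That Remain Available

Let $X\subseteq\{0,1\}^n$, and let $V$, $\Pi$, $d$, and $\lambda$ be as in Lemma 1. For an integer $R\ge1$, set

$$\delta=2^{-R-3}/L,\qquad\Gamma=2R\cdot4^{R^2}.\tag{2}$$

Call $Y\subseteq X$ *spanning* if $\|u\|\le\Gamma\|u1_Y\|$ for all $u\in V$. Supersets of a spanning set are spanning. If $Y$ is spanning, then

$$\text{every }e\in V\text{ equals }\Pi v\text{ for some }v\text{ supported on }Y\text{ with }\|v\|\le\Gamma\|e\|.\tag{3}$$

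Indeed, the self-adjoint operator $Gu=\Pi(u1_Y)$ on $V$ has all eigenvalues at least $\Gamma^{-2}$. The vector $v=1_Y\,G^{-1}e$ satisfies $\Pi v=e$ and $\|v\|^2=e^\top G^{-1}e\le\Gamma^2\|e\|^2$.

**Lemma 6.** *Let $h_1,\dots,h_{2R}$ be independent random affine functions. Let $Y$ be the set of $x\in X$ for which every $h_i(x)$ has distance greater than $\delta$ from $\mathbb Z$. Then $Y$ is spanning with probability at least $1-4d(4^R\lambda)^R$.*

*Proof.* Let $\eta(z)=[\,z\bmod1\in[\frac14,\frac34)\,]$, so that $\eta(z+\frac12)=1-\eta(z)$. For $j=1,\dots,R$ define

$$\chi_j(x)=\prod_{i=1}^{2R}2\,\eta\big(2^jL\,h_i(x)\big).$$

Since $2^RL\delta<1/4$, every $\chi_j$ vanishes outside $Y$.

Let $Z_j$ be the list of all coefficients of $2^jLh_1,\dots,2^jLh_{2R}$, reduced modulo 1. It determines $\chi_j,\dots,\chi_R$. By Lemma 5 it is uniformly distributed, and $Z_{j+1}=2Z_j\bmod1$. Conditionally on $Z_{j+1}$, the list $Z_j$ is therefore a fixed list plus one half times a list of independent uniform bits $\omega_{i,l}$. Consequently, $\eta(2^jLh_i(x))$ is a fixed bit, depending on $i$ and $x$, plus $\omega_{i,0}+\sum_{l=1}^n\omega_{i,l}x_l$ modulo 2.

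These bits are uniform, pairwise independent over $x$, and independent over $i$. So, conditionally on $Z_{j+1}$, the values $\chi_j(x)$ are pairwise independent with mean 1 and variance $4^R-1$.

Put $A_j=\Pi\,\mathrm{diag}(1-\chi_j)\,\Pi$. For $u\in V$ determined by $Z_{j+1}$, Lemma 2 gives

$$\mathbb E\big(\|A_ju\|^2\mid Z_{j+1}\big)\le4^R\lambda\|u\|^2 .$$

Apply this for $j=R,\dots,1$, starting from each vector of an orthonormal basis of $V$. It follows that the squared Frobenius norm of $A_1\cdots A_R$ has expectation at most $d(4^R\lambda)^R$. By Markov's inequality, $\|A_1\cdots A_R\|\le1/2$ with the stated probability.

Assume that this is the case. For $u\in V$ we have the telescoping identity

$$u-A_1\cdots A_Ru=\sum_{j=1}^RA_1\cdots A_{j-1}\,\Pi(\chi_ju).$$

Since $\|A_j\|\le4^R$ and $\|\chi_ju\|\le4^R\|u1_Y\|$, it implies $\|u\|/2\le R\,4^{R^2}\|u1_Y\|$. □

### 4.3 Construction of the Certificate

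*Proof of Theorem 1.* We fix the parameters, define the concept, and then construct the certificate.

**Parameters.** Let

$$R=\lceil2n/\Delta\rceil,\qquad L=\lceil\sqrt\Delta\,\rceil,\qquad\kappa=\lceil\log(2n/\Delta)\rceil .$$

Take $\delta$ and $\Gamma$ from (2), and $M$, $\varphi^\pm$, $\xi^\pm$ from Section 3. The assumption on $\Delta$ gives $R\le3n/\Delta\le3\sqrt\Delta$. By (1) and (2), both $\log M$ and $\log\Gamma$ are $O(\Delta)$. So there is an absolute constant $\gamma\geq1$ with

$$3M^2\Gamma^2\le2^{\gamma\Delta}.\tag{4}$$

Finally, let $m=\lceil\sqrt{(\gamma+4)\kappa n}\,\rceil$.

**The random concept.** Let $s_1,t_1,\dots,s_R,t_R$ be independent random affine functions. Define

$$g(s,t)=\sum_{z=-m}^m\Big(2\,[z\le s<z+\delta]+[z\le t<z+\delta]-[z-\delta\le t<z]\Big)$$

and

$$f(x)=\mathrm{sign}\Big(\sum_{r=1}^R4^{-r}g\big(s_r(x),t_r(x)\big)\Big).$$

Each pair $(r,z)$ requires five hidden units. Their total number is

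$$5(2m+1)R=O\Big(\frac{n^{3/2}}\Delta\sqrt{\log\frac{2n}\Delta}\Big).$$

We choose $c\ge\gamma+3$ so large that $f\in\mathcal T_{n,k}$.

Now fix $X$ and $\mathcal C$ as in the theorem and apply Lemma 1. Then $\lambda\le2^{-(\gamma+3)\Delta}$. Let $Y_r$ be the set of $x\in X$ at which $s_1,t_1,\dots,s_r,t_r$ all have distance greater than $\delta$ from $\mathbb Z$. Thus $X=Y_0\supseteq Y_1\supseteq\dots\supseteq Y_R$. Let $J_r(x)$ be the indicator of the event $\max(|s_r(x)|,|t_r(x)|)\le m+\frac12$. We claim that

$$x\in Y_{r-1},\quad J_r(x)=1,\quad(s_r(x),t_r(x))\in K\quad\Longrightarrow\quad f(x)=F(s_r(x),t_r(x)).\tag{5}$$

Here and below, $K$, $F$, $\varphi^\pm$, and $\xi^\pm$ are read modulo 1.

To see (5), note that the first $r-1$ terms in the definition of $f(x)$ vanish. In the $r$th term, $g$ equals $-1$ in the negative quadrant of $K$ and equals $1$ or $3$ in the other three. The later terms have total absolute value less than $4^{-r}$, because $|g|\le3$.

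**Successive corrections.** Fix a unit vector $e_0\in V$. We define $\psi_r\in\mathbb R^X$ and $e_r\in V$, depending only on the first $r$ pairs of affine functions.

If $Y_{r-1}$ is not spanning, let $\psi_r=e_r=0$. Otherwise use (3) to write $e_{r-1}=\Pi v$, where $v$ is supported on $Y_{r-1}$ and $\|v\|\le\Gamma\|e_{r-1}\|$. The vector $v$ depends only on the first $r-1$ pairs. Write $\varphi_r^\pm(x)=\varphi^\pm(s_r(x),t_r(x))$, define $\xi_r^\pm$ in the same way, and put

$$\psi_r=J_r\,(v_+\varphi_r^++v_-\varphi_r^-),\qquad e_r=e_{r-1}-\Pi\psi_r .$$

Both $v_+$ and $v_-$ are nonnegative. Hence (5) and Lemma 4 imply

$$f(x)\psi_r(x)\ge0\qquad\text{for all }x\in X.\tag{6}$$

If $Y_{r-1}$ is spanning, then $e_r=\Pi(v-\psi_r)$, where

$$v-\psi_r=-v_+\xi_r^+-v_-\xi_r^-+(1-J_r)(v_+\varphi_r^++v_-\varphi_r^-).\tag{7}$$

Let $\mathbb E_r$ denote expectation over $(s_r,t_r)$ with the earlier pairs fixed. Since $n2^{-\kappa}\le\Delta/2$, Lemmas 2, 4, and 5 give

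$$\mathbb E_r\|\Pi(v_\pm\xi_r^\pm)\|^2\le\lambda\,e^{\Delta/2}M^2\|v_\pm\|^2\le2^{-(\gamma+2)\Delta}M^2\|v_\pm\|^2 .$$

By Lemma 5 and the choice of $m$, every $x$ satisfies

$$\Pr(J_r(x)=0)\le4e^{-2(\gamma+4)\Delta}\le2^{-(\gamma+2)\Delta}.$$

The last term of (7) therefore has expected squared norm at most $2^{-(\gamma+2)\Delta}M^2\|v\|^2$. The squared norm of a sum of three vectors is at most three times the sum of their squared norms. Together with (4), this yields

$$\mathbb E_r\|e_r\|^2\le3M^2\Gamma^2\cdot2\cdot2^{-(\gamma+2)\Delta}\,\|e_{r-1}\|^2\le2^{-\Delta}\|e_{r-1}\|^2 .$$

The same bound holds trivially if $Y_{r-1}$ is not spanning. After $R$ rounds,

$$\mathbb E\|e_R\|^2\le2^{-\Delta R}\le2^{-2n}.\tag{8}$$

**Conclusion.** Fix an orthonormal basis $b_1,\dots,b_d$ of $V$. Carry out the construction for each of the $2d$ starting vectors $e_0=\pm b_i$, always with the same affine functions. Let $S$ be the sum of the $2d$ resulting values $\|e_R\|^2$. By (8) and $d\le2^n$, we have $\Pr(S\ge1)\le2\cdot2^{-n}$. Moreover, $4^R\lambda\le\Gamma\lambda\le2^{-\Delta}$. By Lemma 6, $Y_R$ fails to be spanning with probability at most $4d\,2^{-\Delta R}\le4\cdot2^{-n}$.

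It remains to show that $f|_X\notin\mathcal C$ whenever $S<1$ and $Y_R$ is spanning. In that case all $Y_r$ are spanning, so $e_0=\sum_r\Pi\psi_r+e_R$ for every starting vector. Suppose that $f|_X\in\mathcal C$, and let $u\in V$ be a unit vector with $fu>0$ on $X$. By (6), $u^\top\Pi\psi_r=u^\top\psi_r\ge0$. Hence

$$u^\top e_0\ge u^\top e_R\ge-\|e_R\| .$$

For each $i$, apply this to the vector $e_0\in\{b_i,-b_i\}$ with $u^\top e_0=-|u^\top b_i|$. We obtain $1=\sum_i(u^\top b_i)^2\le S<1$, a contradiction. This proves the probability bound.

For $\mathcal C=\mathcal T_{n,k}|_X$ the event $f|_X\in\mathcal C$ has probability $1>6\cdot2^{-n}$. Therefore $2\,\mathrm{Edim}(\mathcal C)\ge\mathrm{Edim}(\mathcal C)+1>2^{-c\Delta}|X|$. □

The choice $\Delta=\varepsilon n/(2c)$ gives the following special case.

**Corollary 1.** *For every $0<\varepsilon<1$ there is a constant $c_\varepsilon$ such that $\mathrm{Edim}(\mathcal T_{n,k})\ge2^{(1-\varepsilon)n}$ for all sufficiently large $n$ and all $k\ge c_\varepsilon\sqrt n$.*

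## 5 Lower Bounds for Logistic Autoregressive Networks

The network $\mathcal N_\sigma$ has no hidden layer. Nevertheless, each of its nodes can act as a hidden unit, because the logarithm of a ratio of two sigmoids can approximate a step function.

**Lemma 7.** *Let $n=n'+k+1$, $j\in\{1,\dots,n'\}$, and $z=(z_0,\dots,z_k)\in\{0,1\}^{k+1}$. For every $f\in\mathcal T_{n',k}$ there are distributions $P,Q$ of the $n$-node network $\mathcal N_\sigma$ such that*

$$f(x)=\mathrm{sign}\Big(\ln\frac{P(x,z)}{Q(x,z)}\Big)\qquad\text{for all }x\in\{0,1\}^{n'}\text{ with }x_j=1 .$$

*Only edges from the first $n'$ nodes to the last $k+1$ nodes carry nonzero weights.*

*Proof.* After slightly lowering the thresholds and slightly raising $c_0$, we can write $f(x)=\mathrm{sign}\big(\sum_{i=0}^kc_i[\ell_i(x)>0]\big)$. Here $\ell_0=1$, the $\ell_i$ are affine, and neither the $\ell_i$ nor the sum vanish anywhere on the cube.

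On the face $x_j=1$, every affine function coincides with a homogeneous linear one. For $T>0$ we may therefore give node $n'+1+i$ the weighted input $(2z_i-1)(c_i-T\ell_i(x))$ under $P$ and $(2z_i-1)(-T\ell_i(x))$ under $Q$. All other weights are zero. Then

$$\ln\frac{P(x,z)}{Q(x,z)}=\sum_{i=0}^k\ln\frac{\sigma(c_i-T\ell_i(x))}{\sigma(-T\ell_i(x))}.$$

As $T\to\infty$, the $i$th term tends to $c_i$ if $\ell_i(x)>0$ and to $0$ if $\ell_i(x)<0$. The cube is finite, so a sufficiently large $T$ works for all $x$. □

Every simulated hidden unit uses up one input bit. Balancing this loss against the loss in Theorem 1 gives our main result.

**Theorem 2.** *There is an absolute constant $c'$ such that, for the logistic autoregressive network with $n\ge2$ nodes and every nonempty $X\subseteq\{0,1\}^n$,*

$$|X|\cdot2^{-c'n^{3/4}\log^{1/4}n}\;\le\;\mathrm{Edim}(\mathcal C_{\mathcal N_\sigma}|_X)\;\le\;|X| .$$

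*In particular, $\mathrm{Edim}(\mathcal N_\sigma)=2^{n-o(n)}$.*

*Proof.* Only the lower bound needs proof. By enlarging $c'$ we may assume that $n$ is large. Let $\Delta=n^{3/4}\log^{1/4}n$, $k=\lceil c\Delta\rceil$, and $n'=n-k-1$. Then $(n')^{2/3}\le\Delta\le n'$ and

$$c\,\frac{(n')^{3/2}}\Delta\sqrt{\log\frac{2n'}\Delta}\le c\,\frac{n^{3/2}\sqrt{\log n}}\Delta=c\Delta\le k .$$

So Theorem 1 applies to $\mathcal T_{n',k}$.

If $|X|\le2^{k+2}$, the claim follows from $\mathrm{Edim}\ge1$. Otherwise at least half of the points of $X$ have a 1 among their first $n'$ coordinates. Hence there are $j\le n'$ and $z\in\{0,1\}^{k+1}$ such that

$$X'=\{x\in\{0,1\}^{n'}\mid x_j=1,\ (x,z)\in X\}$$

has at least $|X|/(n2^{k+2})$ elements. Lemma 7 and Theorem 1 now give

$$\mathrm{Edim}(\mathcal C_{\mathcal N_\sigma}|_X)\ge\mathrm{Edim}(\mathcal T_{n',k}|_{X'})\ge\frac{2^{-c\Delta-1}|X|}{n\,2^{k+2}}=|X|\cdot2^{-O(\Delta)}.\qquad\square$$

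The modified network $\mathcal N'_\sigma$ of Nakamura et al. (2005) consists of a logistic autoregressive network on $n+1$ nodes and one further node. If the weights of that node are set to zero, it cancels from the likelihood ratio. Theorem 2 therefore improves their bound $2^{n/4}$ to the optimal exponent.

**Corollary 2.** *The modified logistic autoregressive network with $n+2$ nodes satisfies $\mathrm{Edim}(\mathcal N'_\sigma)\ge2^{\,n-O(n^{3/4}\log^{1/4}n)}$.*

Most of the edges are not needed to reach this exponent.

**Corollary 3.** *Let $k=k(n)\le n$ satisfy $k/\sqrt n\to\infty$. The subnetwork of $\mathcal N_\sigma$ that retains only the edges entering the last $k$ nodes has Euclidean dimension $2^{n-o(n)}$.*

*Proof.* Deleting further edges cannot increase the dimension, so assume $k=o(n)$. Put $n'=n-k$ and fix $0<\varepsilon<1$. For large $n$, Theorem 1 applies to $\mathcal T_{n',k-1}$ with $\Delta=\varepsilon n'$. Using it on the face $x_1=1$, together with Lemma 7, we obtain dimension at least $2^{(1-c\varepsilon)n'-2}$. Since $\varepsilon$ is arbitrary, the claim follows. □

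We finally turn to margins. For a class $\mathcal C$ over $X$, let $\mu(\mathcal C)$ be the supremum of $\min_{f,x}f(x)u_f^\top v_x$ over all choices of unit vectors $u_f,v_x$ in any dimension.

**Corollary 4.** *For every nonempty $X\subseteq\{0,1\}^n$,*

$$|X|^{-1/2}\le\mu(\mathcal C_{\mathcal N_\sigma}|_X)\le|X|^{-1/2}\cdot2^{O(n^{3/4}\log^{1/4}n)}.$$

*Proof.* For the lower bound, let the $v_x$ be the standard basis and let $u_f=f/\sqrt{|X|}$. For the upper bound, random projection gives $\mathrm{Edim}(\mathcal C)=O(\mu(\mathcal C)^{-2}\log(|\mathcal C|+|X|))$ for every class $\mathcal C$ over $X$ (Arriaga and Vempala, 1999; Ben-David et al., 2002). The VC dimension of $\mathcal C_{\mathcal N_\sigma}$ is $O(n^6)$ (Nakamura et al., 2005), so $\log|\mathcal C_{\mathcal N_\sigma}|=O(n^7)$ by Sauer's lemma. Now apply Theorem 2. □

## 6 Conclusions and Open Problems

For Bayesian networks given by tables, the Euclidean dimension is governed by the number of parameters. We have shown that for the logistic autoregressive network it is governed by the size of the domain. On every set of Boolean inputs, assigning one coordinate to each point is optimal up to a factor of $2^{o(n)}$, both for the dimension and for the margin.

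The lower-order term in the exponent remains open. We do not know whether $\mathrm{Edim}(\mathcal N_\sigma)\ge2^n/\mathrm{poly}(n)$. We also do not know whether the order $\sqrt n$ in Corollary 1 is necessary, or whether a number of hidden units depending only on $\varepsilon$ suffices. In our proof, this order comes from the term $L^2$ in (1). Finally, our certificates are supported on thin neighborhoods of hyperplanes. They therefore give no bound for arrangements that may misclassify a constant fraction of the inputs.
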